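# Minimax theory of conditional hazard rate estimation among rare survivors: efficiency, adaptation and a frailty barrier

Claude

*Autonomous unpublished manuscript*

**Abstract** A conditional hazard rate with $d$ covariates is estimated, under the MISE criterion, on a unit age interval that may recede as the sample size $n$ grows. Lifetimes are uncensored, and the covariates have a positive continuous density on a cube. The hazard rate is bounded by a constant $B$ and has Sobolev smoothness $\alpha$ in age and $\beta$ in the covariates. Let the smallest possible probability of surviving to the interval be of order $n^{-\kappa}$, $0\le\kappa<1$. The following is proved. (i) If $d\le2\beta$, the minimax risk has the Pinsker form, with the classical coefficient of difficulty, for every $\kappa$. (ii) If $d>2\beta$, this holds for $\kappa$ below an explicit threshold. From that threshold to $2\beta/d$ the risk is $n^{\kappa-2\beta/d}$, up to logarithmic factors. For $\kappa>2\beta/d$ it tends to $B^2/4$, the risk with no data, although polynomially many subjects are at risk. The cause is that observed covariates can imitate an unobserved frailty. (iii) The Pinsker risk is attained for every $\kappa$ by a dealer who knows the conditional survivor function at the start of the interval, and also by a life test with replacement. (iv) One data-driven estimator attains the sharp constant in the Pinsker regime and, up to logarithms, the new rate.

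**Keywords** Coefficient of difficulty · Frailty · MISE · Moment matching · Nuisance function · Sharp minimax

## 1 Introduction

Let $X$ be a lifetime and let $Z$ be a vector of $d$ covariates recorded at age zero, such as the risk factors of a patient or the operating conditions of a device. Write $G(x|z):=\Pr(X\ge x\mid Z=z)$ for the conditional survivor function. The risk faced at age $x$ by a survivor with covariates $z$ is the *conditional hazard rate*

$$h(x|z):=-\partial_x\ln G(x|z),\qquad G(x|z)=e^{-H(x|z)},\qquad H(x|z):=\int_0^xh(t|z)\,dt. \tag{1}$$

For the case of no covariates, Efromovich (2016) found the sharp minimax mean integrated squared error (MISE) on an interval $[a,a+1]$. For a global Sobolev class of order $\alpha$ with $\int_a^{a+1}h\le Q_0$, it is asymptotically equal to Pinsker's constant times

$$\left[\frac{e^{Q_0}-1}{nG(a)}\right]^{2\alpha/(2\alpha+1)}. \tag{2}$$

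That theory supports two principles. First, the past affects the accuracy only through $nG(a)$, the expected number of subjects at risk. Second, the survivor function costs nothing as a nuisance: a statistician who does not know $G(a)$ matches a *dealer* who does. The principles matter most when $G(a)$ is small, as in studies of late-life mortality or of the wear-out of equipment.

The present paper has three aims: (i) to decide whether the two principles hold in the presence of covariates when survivors are rare; (ii) to find the minimax risk where they do not; (iii) to construct a data-driven estimator for both situations.

Nonparametric estimation of a conditional hazard rate goes back to Beran (1981); see also McKeague and Utikal (1990) and Nielsen and Linton (1995). Comte et al. (2011) obtained adaptive minimax rates, assuming that the covariate density times the probability of being at risk exceeds a fixed positive constant. Sharp estimation was listed as an open topic in Efromovich (2016). It was developed for right-censored data in Efromovich (2024), where a data-driven estimator is shown to match an oracle. To our knowledge, this minimax theory concerns a fixed age interval, and there it agrees with both principles.

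A separate literature deals with *unobserved* heterogeneity, or frailty (Vaupel et al. 1979; Vaupel and Yashin 1985). Frail subjects die first, so a small robust group may eventually dominate the survivors and conceal the hazard rate of everyone else. Identification then requires structural assumptions (Elbers and Ridder 1982) or repeated spells (Honoré 1993). One would expect the difficulty to disappear when every risk factor is observed and the hazard rate depends smoothly on these factors.

We show that it does not disappear. Suppose that $0\le h\le B$ and that, on every unit age interval, $h$ lies in a Sobolev ball of order $\alpha$ in age and $\beta$ in the covariates. Set

$$r:=\frac{2}{2+1/\alpha+d/\beta},\qquad \gamma:=\frac{2\beta}{d},\qquad \kappa^*:=\frac{\gamma-r}{1-r}. \tag{3}$$

Let $e^{-Ba}$, the smallest possible value of $G(a|z)$, be of order $n^{-\kappa}$ with $0\le\kappa<1$. Let $R_n^*\asymp n^{-(1-\kappa)r}$ be the analogue of (2), including its constant. If $d>2\beta$, then $0<\kappa^*<\gamma<1$, and the minimax MISE satisfies

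$$R_n=\begin{cases}R_n^*(1+o(1)), & 0\le\kappa<\kappa^*,\\ n^{\kappa-\gamma}(\ln n)^{O(1)}, & \kappa^*\le\kappa\le\gamma,\\ B^2/4+o(1), & \gamma<\kappa<1.\end{cases} \tag{4}$$

The dealer's risk is $R_n^*(1+o(1))$ in all three cases. If $d\le2\beta$, the first line of (4) holds for every $\kappa<1$. The power of the logarithm in the second line is not determined here.

As an example, take $\alpha=\beta=2$ and eight covariates. Both principles fail once $\kappa>5/18$. For $\kappa>1/2$ the estimate $B/2$, which ignores the data, is sharp minimax. Yet the hazard rate is uniformly bounded, and every fixed open region of the covariate space contains polynomially many survivors.

**Remark 1** In the minimax game of Efromovich (2016), the dealer knows the parameters of the function class, and $G(a)$ is one of them. Accordingly, our dealer knows the function $G(a|\cdot)$. In our lower bounds the statistician is also given the class and the covariate density. Hence the gap between the two players is due to the survivor function alone.

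**Remark 2** Several ingredients come from earlier work. The Pinsker-type lower bound follows Pinsker (1980) and the subdivision argument of Efromovich (2016). Priors with matching moments, obtained by duality, are used in Lepski et al. (1999) and Wu and Yang (2019). Wang et al. (2008) and Shen et al. (2020) match moments to measure the cost of an unknown mean in variance estimation, the latter with a random design. Our estimator draws on Nelson–Aalen estimation within covariate strata (Beran 1981; McKeague and Utikal 1990), weighting by volume (Gasser and Müller 1979), and selection by sample splitting (Nemirovski 2000).

The frailty bound rests on mixing survivor functions through a fine partition of unity in the covariates. This keeps the likelihood polynomial in the random parameters, while the hazard rate becomes rough only near the rare robust subjects.

Lower bounds are stated in Sect. 2, and estimators and upper bounds in Sect. 3. Section 4 discusses the results and their limits. Section 5 contains the proofs.

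## 2 Lower minimax bounds

We observe independent copies $(X_l,Z_l)$, $l=1,\dots,n$, of $(X,Z)$. The density $p$ of $Z$ is continuous and positive on its support $[0,1]^d$. For positive integers $\alpha$ and $\beta$, write $\nabla^{\alpha,\beta}u:=(\partial_x^\alpha u,\nabla_z^\beta u)$, where $\nabla_z^\beta u$ lists all $d^\beta$ weak derivatives of order $\beta$ in $z$. For positive $B$ and $Q$, consider the class of conditional hazard rates

$$\mathcal S:=\Big\{h:\ 0\le h\le B,\ \ \int_i^{i+1}\!\!\int_{[0,1]^d}|\nabla^{\alpha,\beta}h|^2\,dz\,dx\le Q,\ \ i=0,1,\dots\Big\}. \tag{5}$$

Derivatives are taken inside each age interval, so jumps at integer ages are allowed. The class does not depend on $n$.

The hazard rate is estimated on $\mathcal I:=[a,a+1]\times[0,1]^d$, where $a=a_n$ is a nonnegative integer. Put $g:=e^{-Ba}$, so that $G(a|z)\ge g$ for all $h\in\mathcal S$ and all $z$. **Throughout the paper we assume** that, for some fixed $\epsilon_0>0$,

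$$ng\ge n^{\epsilon_0}. \tag{6}$$

We write $L:=\ln n$, $I(\cdot)$ for an indicator, $|A|$ for the volume of a set, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathcal I)$. Generic positive constants $c$ and $C$ may depend on $(\alpha,\beta,d,B,Q,p,\epsilon_0)$, but not on $n$, $a$ or $h$. Inequalities are asserted for all sufficiently large $n$.

The minimax MISE is

$$R_n:=\inf_{\check h}\sup_{h\in\mathcal S}E_h\|\check h-h\|^2,$$

where $\check h$ may use the sample, $\mathcal S$ and $p$. The dealer's risk $R_n^{\rm dealer}\le R_n$ is defined in the same way, except that $\check h$ may also use $G(a|\cdot)$.

Define $s$ by $1/s=1/\alpha+d/\beta$. Then $r=2s/(2s+1)$ and $r<\gamma$. For $y\in[0,\infty)^{1+d}$ put

$$w_y:=(\pi y_0)^{2\alpha}+[\pi^2(y_1^2+\dots+y_d^2)]^\beta,$$

and let $v$ be the volume of $\{y:w_y\le1\}$. The coefficient of difficulty and the Pinsker risk are

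$$D:=\frac{e^B-1}{g}\int_{[0,1]^d}\frac{dz}{p(z)},\qquad R_n^*:=[Q(2s+1)]^{1-r}\Big[\frac{vs}{s+1}\cdot\frac Dn\Big]^r. \tag{7}$$

**Theorem 1** (Dealer's Bound) *For all $\alpha$, $\beta$ and $d$, we have $R_n^{\rm dealer}\ge R_n^*(1+o(1))$.*

The next two theorems do not apply to the dealer. They involve the *frailty term*

$$F_n:=n^{-\gamma}/g. \tag{8}$$

Unlike $R_n^*$, it is not a function of the expected number at risk $ng$.

**Theorem 2** (Frailty Bound) *If $d>2\beta$, then $R_n\ge c\min(1,F_nL^{-4\beta-2})$.*

**Theorem 3** (Loss of Identifiability) *Let $d>2\beta$ and $F_nL^{-4\beta-2}\to\infty$. Fix any two infinitely differentiable functions $u_0,u_1:[0,1]^{1+d}\to[0,B]$ with $\int|\nabla^{\alpha,\beta}u_i|^2<Q$. Then there are priors $\Lambda_0$ and $\Lambda_1$ on $\mathcal S$, depending on $n$, with two properties.*

(a) *Under $\Lambda_i$, we have $h(a+x|z)=u_i(x,z)$ for all $x\in[0,1)$ and all $z$ outside a set of volume $O(gL^2)$.*

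(b) *The two marginal distributions of the whole sample differ by at most $2/n$ in total variation.*

*In particular, $R_n\to B^2/4$.*

Thus, beyond the barrier, no test can reliably distinguish a population in which almost everybody's hazard rate increases on $[a,a+1]$ from one in which almost everybody's hazard rate decreases.

## 3 Efficient and adaptive estimation

The estimator is built in three steps. It uses none of $\alpha$, $\beta$, $B$, $Q$ and $p$.

*Standardized estimates of linear functionals.* Take a subsample. Find the finest partition of $[0,1]^d$ into congruent dyadic cubes in which every cube contains at least $L^2$ subjects with $X_l\ge a$. Call these cubes *cells*, and let $\delta$ be their side. Let $M$ be the power of two in $[L^2,2L^2)$, and call the dyadic cubes of side $M\delta$ *blocks*. If there is no such partition, or if $M\delta>1$, the statistic (9) below is set to zero.

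Let $Y_S(x)$ be the number of subjects in a cube $S$ with $X_l\ge x$. Let $\mu_x$ be the measure that puts mass $|S|/Y_S(x)$ at the covariates of each subject at risk in cell $S$. Every nonempty cell thus has mass equal to its volume, however many survivors it contains.

Let $\mathcal V$ be the space of functions of $z$ that are polynomials of degree at most $q:=\lceil\ln L\rceil$ on each block. For a bounded function $f$ on $\mathcal I$, define $T_xf\in\mathcal V$ by

$$\int(T_xf)P\,d\mu_x=\int f(x,z)P(z)\,dz\quad\text{for all }P\in\mathcal V.$$

For large $n$ the solution exists and is unique whenever $\min_SY_S(x)>0$; see (21). Otherwise set $T_xf:=0$. We estimate $\langle f,h\rangle$ by

$$\hat\theta(f):=\delta^d\sum_l\eta_l^{-1}(T_{X_l}f)(Z_l)\,I(X_l\in[a,a+1]), \tag{9}$$

where $\eta_l:=Y_S(X_l)$ for the cell $S$ containing $Z_l$. This is the antirank statistic of Efromovich (2016), computed within cells and corrected so that it reproduces polynomials.

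Let $\hat\theta_2$ be (9) for the last $\lfloor n/L\rfloor$ observations, and let $\hat\theta_1$ be (9) for the others.

*Candidate estimates.* A candidate is indexed by trial values of $\alpha$ and $\beta$, a number $\lambda\ge1$ and an integer $t\ge2$. Let $\varphi_\nu$, $\nu\in\{0,1,\dots\}^{1+d}$, be the tensor-product cosine basis on $\mathcal I$. Put

$$\omega_\nu:=1\ \text{ if } w_\nu\le\lambda^{1/2},\qquad \omega_\nu:=[1-(w_\nu/\lambda)^{1/2}]_+\ \text{ otherwise}.$$

Because (5) imposes no boundary conditions, a thin boundary layer is treated separately. Let $\mathcal I_t$ be the cube of side $1-2^{1-t}$ concentric with $\mathcal I$. Let $\chi_t$ be a smooth function with values in $[0,1]$ that equals one on $\mathcal I_t$ and vanishes near the boundary of $\mathcal I$. It depends on $a$ only through translation.

Tile $\mathcal I\setminus\mathcal I_t$ by the largest dyadic boxes whose sides are at most $2^{-t}$, and also at most $(t\lambda)^{-1/(2\alpha)}$ in age and $(t\lambda)^{-1/(2\beta)}$ in each covariate. Let $\{\psi_i\}$ be an orthonormal basis of the functions that vanish on $\mathcal I_t$ and, on each box, are polynomials of degree less than $\alpha$ in $x$ and less than $\beta$ in $z$. The candidate is

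$$\tilde h:=I((x,z)\in\mathcal I_t)\sum_\nu\omega_\nu\hat\theta_1(\chi_t\varphi_\nu)\varphi_\nu+\sum_i\hat\theta_1(\psi_i)\psi_i. \tag{10}$$

*Selection.* Consider all candidates whose three integer indices are at most $L$ and whose $\lambda\in[1,n]$ is an integer power of $1+1/L$. The estimator $\hat h$ is a candidate that minimizes $\|\tilde h\|^2-2\hat\theta_2(\tilde h)$.

**Theorem 4** (Data-Driven Estimation) *For all $\alpha$, $\beta$, $d$, $B$, $Q$ and $p$,*

$$\sup_{h\in\mathcal S}E_h\|\hat h-h\|^2\le R_n^*(1+o(1))+L^CF_n\,I(d>2\beta). \tag{11}$$

The frailty term can be removed by extra knowledge or by a different experiment. In a *life test with replacement*, covariate values are drawn from $p$. Each unit that fails before age $a$ is replaced by a new, conditionally independent unit with the same covariates.

**Theorem 5** (Dealer and Replacement) *For all $\alpha$, $\beta$ and $d$, we have $R_n^{\rm dealer}=R_n^*(1+o(1))$. If $B$ is known, a maximal MISE of at most $R_n^*(1+o(1))$ over $\mathcal S$ is also attained by a life test with replacement that uses at most $n$ units and no knowledge of $G(a|\cdot)$.*

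Combining the bounds gives the main conclusion.

**Corollary 1** *Let $a=\lfloor\kappa B^{-1}\ln n\rfloor$ with $0\le\kappa<1$. If $d\le2\beta$, then $R_n=R_n^*(1+o(1))$ and $\hat h$ is sharp minimax. If $d>2\beta$, then (4) holds. In that case $\hat h$ is sharp minimax for $\kappa<\kappa^*$, and it is minimax up to a power of $\ln n$ for $\kappa^*\le\kappa\le\gamma$.*

Finally, we show why survivors should not simply be pooled. The kernel estimator of Nielsen and Linton (1995) is

$$\bar h(x|z):=\frac{\sum_l\mathcal K\big((x-X_l)/b_x,(z-Z_l)/b_z\big)}{\sum_l\int_0^{X_l}\mathcal K\big((x-y)/b_x,(z-Z_l)/b_z\big)\,dy}, \tag{12}$$

with any convention for a zero denominator. Assume that $\mathcal K$ is bounded, nonnegative, supported in $[-1,1]^{1+d}$, and bounded away from zero on $[-1/2,1/2]^{1+d}$.

**Theorem 6** (Cost of Pooling) *Let $d>2\beta$, let $g$, $b_x$ and $b_z$ tend to zero, and let $ngb_z^d\ge1$. Then, with $c$ depending also on $\mathcal K$,*

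$$\sup_{h\in\mathcal S}E_h\|\bar h-h\|^2\ge c\min(1,b_z^{2\beta}g^{\gamma-1}).$$

The customary bandwidth for $ng$ subjects satisfies $b_z^{2\beta}\asymp R_n^*$. With this choice, $b_z^{2\beta}g^{\gamma-1}\asymp R_n^*g^{\gamma-1}\asymp F_n(ng)^{\gamma-r}$. So (12) then misses the minimax rate by a power of $n$ for every $\kappa\in(0,\gamma)$.

## 4 Discussion

*Coefficient of difficulty.* The coefficient $D$ describes the variance of estimation, and the frailty term describes a bias caused by selection. On a fixed interval that bias is negligible because $\gamma>r$. As survivors become rare, $R_n^*$ grows like $g^{-r}$ while $F_n$ grows like $g^{-1}$. For $d>2\beta$ the second overtakes the first while $ng$ is still a power of $n$.

*Least favorable population.* Nature protects from early failure the subjects whose covariates fall in scattered cubes of volume about $1/n$. One cube costs about $n^{\gamma-1}$ of the Sobolev budget, so nature can afford about $n^{1-\gamma}$ protected subjects. They are too isolated to be recognized. They can mask an equal number of ordinary survivors, who occupy a region of volume $n^{1-\gamma}/(ng)=F_n$. Lemma 1 makes this count rigorous, up to logarithms.

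*Nuisance function and design.* The dealer knows who was protected and can discard the excess survivors. A test with replacement obtains exactly one survivor for each covariate value drawn, so no selection occurs. This parallels the identification of frailty models from repeated spells. When $d>2\beta$ and $\kappa>\gamma$, the same $n$ units permit a polynomial rate under one design and no uniformly consistent estimation under the other.

*Limits and future topics.* The barrier is a property of mean-square smoothness. If $|\nabla_zh|$ is also uniformly bounded, the weight $W$ in the proof of Lemma 2 is bounded, and the frailty term disappears from (11). The lower bounds remain true under conditionally independent censoring, which only removes information, but the upper bounds are proved for uncensored data. The results are asymptotic, and no claim is made about small samples. The exact logarithmic factor and the constant in the middle regime remain open.

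## 5 Proofs

Put $\sigma^2(x,z):=Be^{Bx}/p(z)$, so that $\int_{\mathcal I}\sigma^2=D$. The function $g\sigma^2(a+x,z)$ is continuous and positive on the unit cube and does not depend on $n$.

Let $A\subset\mathcal I$ be a cube of side $1/J$, with cosine basis $\varphi_{A\nu}$. The vector functions $\nabla^{\alpha,\beta}\varphi_{A\nu}$ are orthogonal on $A$, with squared norms $w_{J\nu}$. Counting lattice points gives $\#\{\nu:w_{J\nu}\le\lambda\}\sim|A|N$ as $\lambda\to\infty$, where $N:=v\lambda^{1/(2s)}$. Hence, for bounded piecewise continuous $\Phi$,

$$\sum_{\nu:\,w_{J\nu}\le\lambda}\Phi\big((w_{J\nu}/\lambda)^{1/2}\big)=|A|N\Big[\int_0^1\Phi(y^s)\,dy+o(1)\Big]. \tag{13}$$

Let $\lambda_n$ solve $DN\lambda s=Qn(s+1)(2s+1)$. For $\lambda=\lambda_n$, direct substitution gives

$$R_n^*=\frac{DN}{n}\frac{s}{s+1}=\frac{DN}{n}\frac{2s^2}{(s+1)(2s+1)}+\frac Q{\lambda},\qquad R_n^*\asymp\frac N{ng}\asymp\frac1\lambda. \tag{14}$$

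By (6), both $\lambda_n$ and the corresponding $N$ exceed a positive power of $n$.

**Proof of Theorem 1** All hazard rates in this proof equal $B$ outside $[a,a+1)$. Thus $G(a|\cdot)\equiv g$, and the dealer's extra knowledge is of no use.

*Step 1: the prior.* Fix $\epsilon\in(0,1)$. Choose a small $\eta>0$ and a large integer $J$, both independent of $n$, and divide $\mathcal I$ into cubes $A$ of side $1/J$. By continuity there are numbers $\sigma_A^2\asymp1/g$ such that

$$\sum_A|A|\sigma_A^2=(1-\epsilon)D,\qquad \frac{h}{pG}\ge\sigma_A^2\ \text{ on }A\ \text{ whenever }B-4\eta\le h\le B\text{ on }\mathcal I.$$

Constants in this proof may depend on $\epsilon$, $\eta$ and $J$.

Let $\zeta_{A\nu}$ be independent copies of a bounded symmetric variable with a smooth density, variance at most one, and Fisher information at most $1+\epsilon$. A smoothly truncated normal variable will do. With $\lambda=\lambda_n$, set

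$$f:=\sum_A\ \sum_{\epsilon\lambda\le w_{J\nu}<\lambda}\theta_{A\nu}\varphi_{A\nu},\qquad\theta_{A\nu}:=\tau_{A\nu}\zeta_{A\nu},\qquad\tau_{A\nu}^2:=\frac{\sigma_A^2}{n}\big[(\lambda/w_{J\nu})^{1/2}-1\big].$$

Let $\chi$ be a smooth function with values in $[0,1]$, fixed up to translation by $a$, that vanishes near the boundaries of all cubes $A$. Let $\varrho$ be smooth, with $|\varrho|\le2\eta$, $|\varrho'|\le1$, and $\varrho(y)=y$ for $|y|\le\eta$. On $\mathcal I$ put $h:=B-2\eta+\varrho(\chi f)$.

*Step 2: membership in the class.* At each point, $f$ is a sum of $O(N)$ independent centered terms bounded by $C(ng)^{-1/2}$. On each cube its Lipschitz constant is at most $n^C$. Hoeffding's inequality on a grid of polynomial size gives $\Pr(\sup|f|>\eta)\le n^Ce^{-c\lambda}$.

By (13), the mean of $\sum w_{J\nu}\theta_{A\nu}^2$ is at most $(1-\epsilon)Q+o(1)$. This sum has $O(N)$ independent terms, each bounded by $C/N$. It therefore exceeds $(1-\epsilon/2)Q$ with probability at most $e^{-cN}$.

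We always have $\|f\|^2\le C/\lambda$. With derivatives taken inside the cubes, $\|\partial_x^jf\|^2\le\lambda^{j/\alpha}\|f\|^2$ and $\|\nabla_z^jf\|^2\le\lambda^{j/\beta}\|f\|^2$. So the lower-order terms in Leibniz's formula for $\nabla^{\alpha,\beta}(\chi f)$ tend to zero in norm. Consequently,

$$h=B-2\eta+\chi f\ \text{ on }\mathcal I\ \text{ and }\ h\in\mathcal S,\quad\text{with probability }1-o(1/n). \tag{15}$$

*Step 3: the Bayes risk.* The Fisher information of the sample about $\theta_{A\nu}$ is

$$n\int_A(\partial h/\partial\theta_{A\nu})^2\,pG/h\le n/\sigma_A^2.$$

The van Trees inequality (Gill and Levit 1995) bounds a Bayes mean squared error below by the reciprocal of the sum of the prior information and the expected sample information. Apply it to each coordinate, conditionally on the others. The Bayes error for $\theta_{A\nu}$ is at least

$$\Big[\frac n{\sigma_A^2}+\frac{1+\epsilon}{\tau_{A\nu}^2}\Big]^{-1}\ge\frac{\sigma_A^2}{(1+\epsilon)n}\big[1-(w_{J\nu}/\lambda)^{1/2}\big].$$

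We may assume that an estimator $\check h$ takes values in $[0,B]$. Put $\check f:=\check h-B+2\eta$. Bessel's inequality and (13) yield

$$E\|\check f-f\|^2\ge\frac{1-\epsilon}{1+\epsilon}\,\frac{DN}{n}\Big[\frac s{s+1}-\epsilon^{1/(2s)}+o(1)\Big].$$

Also, $E\|(1-\chi)f\|^2\le C|\{\chi\ne1\}|R_n^*$, with $C$ independent of $\chi$. By (15), the maximal risk of $\check h$ over $\mathcal S$ is at least $E\|\check f-\chi f\|^2-o(1/n)$. Apply Minkowski's inequality, and let first $n\to\infty$, then $|\{\chi\ne1\}|\to0$, and then $\epsilon\to0$. The assertion follows from (14). □

Theorems 2 and 3 rest on the following construction.

**Lemma 1** *Let $d>2\beta$, and let $A\subset[0,1]^d$ be a cube of volume $V\ge1/(ng)$. Let smooth functions $u_0,u_1:\mathcal I\to[0,B]$ coincide for $z\notin A$ and satisfy*

$$\|\nabla^{\alpha,\beta}u_i\|^2\le Q'<Q,\qquad|\partial_x^j\partial_z^ku_i|\le C_0n^{|k|/d}\quad(j\le\alpha,\ |k|\le\beta).$$

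*There are constants $c_1$ and $C_1$, depending on $A$, $u_0$ and $u_1$ only through $Q'$ and $C_0$, for which the following holds. If $VL^{4\beta+2}\le c_1F_n$, then there are priors $\Lambda_0$ and $\Lambda_1$ on $\mathcal S$ such that:*

(a) *under $\Lambda_i$, $h=u_i$ on $[a,a+1)$ for all $z$ outside a set of volume at most $C_1VgL^2$;*

(b) *the two marginal distributions of the sample differ by at most $2/n$ in total variation.*

*Proof* *Step 1: four types of subjects.* Let $G_i$ be the conditional survivor function whose hazard rate is $u_i$ on $[a,a+1)$ and $B$ at all other ages. Let $G_i^\circ$ have hazard rate zero before age $a$, and the same hazard rate as $G_i$ afterwards. At all ages,

$$G_1-G_0=g\,(G_1^\circ-G_0^\circ). \tag{16}$$

Let $\mathcal T$ be the trapezoid with vertices $v_0:=(0,0)$, $v_1:=(0,g)$, $(1,0)$ and $(1,1)$. For $y=(y',y'')\in\mathcal T$ put

$$G^y:=G_0+y'(G_0^\circ-G_0)+y''(G_1^\circ-G_0^\circ).$$

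By (16), the four vertices are mapped to $G_0$, $G_1$, $G_0^\circ$ and $G_1^\circ$. Hence every $G^y$ is a convex combination of these four functions.

*Step 2: matching moments.* Put $K:=\lceil L\rceil$. On a convex body of minimal width $\ell$, a polynomial $P$ of degree at most $K$ satisfies $\sup|\nabla P|\le4K^2\ell^{-1}\sup|P|$ (Wilhelmsen 1974). The width of $\mathcal T$ is at least $2^{-1/2}$, so

$$|P(v_1)-P(v_0)|\le6K^2g\sup_{\mathcal T}|P|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $m=m^+-m^-$ on $\mathcal T$, of total variation at most $6K^2g$, such that $\int P\,dm=P(v_1)-P(v_0)$ for all such $P$. Taking $P=1$ shows that $m^+$ and $m^-$ have the same mass $\varepsilon\le3K^2g$. The probability measures

$$\pi_0:=\frac{\delta_{v_0}+m^+}{1+\varepsilon},\qquad\pi_1:=\frac{\delta_{v_1}+m^-}{1+\varepsilon},$$

where $\delta_{v_i}$ is a unit mass at $v_i$, have equal moments up to degree $K$. Moreover, $\pi_i(\mathcal T\setminus\{v_i\})\le3K^2g$.

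*Step 3: mixing in the covariates.* Let $\phi_0(y):=\exp(-1/(1-y^2))I(|y|<1)$ and $\phi(y):=\phi_0(y)/\sum_{j\in\mathbb Z}\phi_0(y-j)$. With $\rho:=1/\lceil n^{1/d}\rceil$, the functions

$$\phi_\iota(z):=\prod_{j=1}^d\phi(z_j/\rho-\iota_j),\qquad\iota\in\{0,\dots,1/\rho\}^d,$$

form a partition of unity on $[0,1]^d$. Differentiation gives $|\phi_0^{(j)}|\le C\phi_0\ln^{2j}(1/\phi_0)$. Therefore $|\partial^k\phi_\iota|\le C\rho^{-|k|}\phi_\iota\ln^{2|k|}(e/\phi_\iota)$. Considering the cases $\phi_\iota\ge1/n$ and $\phi_\iota<1/n$ separately, we get

$$|\partial^k\phi_\iota|\le C(L^2n^{1/d})^{|k|}(\phi_\iota+1/n),\qquad|k|\le\beta. \tag{17}$$

Call $\iota$ *active* if the support of $\phi_\iota$ meets $A$. There are at most $CVn$ active indices. Under hypothesis $i$, draw $y_\iota$ independently from $\pi_i$ for active $\iota$, and put $y_\iota:=v_0$ for the others. Define

$$G(x|z):=\sum_\iota\phi_\iota(z)G^{y_\iota}(x|z),\qquad h:=-\partial_x\ln G. \tag{18}$$

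For each $z$ this is a mixture of the four survivor functions of Step 1. Hence $0\le h\le B$, and $h=B$ after age $a+1$.

*Step 4: the samples have almost the same law.* Given $Z_1,\dots,Z_n$, the joint density of the lifetimes is

$$\prod_{l=1}^n\sum_\iota\phi_\iota(Z_l)\big[-\partial_xG^{y_\iota}(x_l|Z_l)\big].$$

It is a polynomial in the vectors $y_\iota$. Its degree in $y_\iota$ is at most the number of $Z_l$ in the support of $\phi_\iota$. If all these numbers are at most $K$, then Step 2 and independence show that its expectation is *exactly* the same under the two hypotheses.

There are at most $Cn$ supports, each of probability at most $C/n$. So some support contains more than $K$ points with probability at most $Cn\,C^K/K!\le1/n$. This bounds the total variation distance.

*Step 5: membership in the class.* Under hypothesis $i$, call an active index *exceptional* if $y_\iota\ne v_i$. The number of exceptional indices is binomial with mean at most $m_*:=CVngL^2$, and we may take $m_*\ge L^2$. By Chernoff's inequality, this number exceeds $2m_*$ with probability at most $e^{-L^2/3}$. Let $\Lambda_i$ be the law of $h$ given that the number is at most $2m_*$. Then (b) follows from Step 4.

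Let $U$ be the union of the exceptional supports. Under $\Lambda_i$ we have $|U|\le C_1VgL^2$. Outside $U$ we have $G=G_i$, because $G_0=G_1$ on the inactive supports. This proves (a).

It remains to bound the derivatives on $U$. On each unit age interval up to $a+1$, the four functions of Step 1, and hence all $G^y$, satisfy

$$|\partial_x^j\partial_z^kG^y|\le Cn^{|k|/d}G^y,\qquad j\le\alpha+1,\ |k|\le\beta.$$

At most $2^d$ terms of (18) contribute at any point. Also $G^y\le1$ and $G\ge ge^{-B}\ge1/n$. Leibniz's formula and (17) therefore give

$$|\partial_x^j\partial_z^kG|\le C(L^2n^{1/d})^{|k|}G.$$

A derivative of $\ln G$ is a linear combination of products of ratios $\partial_x^j\partial_z^kG/G$, whose orders add up to the order of that derivative. Thus $|\nabla^{\alpha,\beta}h|^2\le CL^{4\beta}n^\gamma$. Each integral in (5) is at most

$$Q'+C|U|L^{4\beta}n^\gamma\le Q'+CVL^{4\beta+2}/F_n,$$

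which is at most $Q$ if $c_1$ is small. □

**Proof of Theorems 2 and 3** In the setting of Lemma 1, let $\check h$ take values in $[0,B]$. We always have $\|\check h-u_0\|^2+\|\check h-u_1\|^2\ge\|u_1-u_0\|^2/2$. By (a), under $\Lambda_i$ the losses $\|\check h-h\|^2$ and $\|\check h-u_i\|^2$ differ by at most $B^2C_1VgL^2$. Averaging over the two priors and using (b) gives

$$R_n\ge\tfrac14\|u_1-u_0\|^2-B^2(C_1VgL^2+2/n). \tag{19}$$

For Theorem 3, apply the lemma with $V=1$. Its hypothesis gives $g\le n^{-\gamma}$, so $gL^2\to0$. The choice $u_0\equiv0$, $u_1\equiv B$ in (19) yields $R_n\ge B^2/4-o(1)$. The constant estimate $B/2$ shows that $R_n\le B^2/4$.

For Theorem 2, first suppose that $g>L^{-3}$. Then Theorem 1 gives $R_n\ge cn^{-r}\ge F_n$, because $r<\gamma$.

Now suppose that $g\le L^{-3}$. Put $V:=\min(1,c_1F_nL^{-4\beta-2})$ and $A:=[0,V^{1/d}]^d$. By (6) and $\gamma<1$, we have $Vng\to\infty$. Take

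$$u_0:=0,\qquad u_1(x,z):=c_0\prod_{j=1}^d\phi_0(2z_jV^{-1/d}-1).$$

Then $\|\nabla^{\alpha,\beta}u_1\|^2\le Cc_0^2V^{1-\gamma}$. For a small constant $c_0\le B$, the lemma applies with $Q'=Q/2$ and with $C_0$ independent of $V$. Since $\|u_1\|^2\ge cV$, inequality (19) gives $R_n\ge cV$. □

The upper bound rests on the following properties of (9).

**Lemma 2** *Let $\hat\theta$ be based on $n'$ observations, where $n/(2L)\le n'\le n$. Fix $\vartheta\in(0,1]$ with $\vartheta\ge1-\gamma$. Then $\hat\theta(f)=\langle f,h^*\rangle+\xi(f)$, where the random function $h^*$ does not depend on $f$ and $E_h\xi(f)=0$. Uniformly over $h\in\mathcal S$ and bounded deterministic $f$,*

$$E_h\xi^2(f)\le\frac{1+o(1)}{n'}\int_{\mathcal I}f^2\sigma^2,\qquad E_h\|h^*-h\|^2\le L^C(ng)^{-\gamma}g^{-\vartheta}+\frac1n. \tag{20}$$

*Proof* *Step 1: deterministic bounds.* Let $P\in\mathcal V$ and let $A$ be a block. Expansion in Legendre polynomials gives $\sup_A|P|\le(q+1)^d(|A|^{-1}\int_AP^2)^{1/2}$. By Markov's polynomial inequality, the oscillation of $P$ on a cell of $A$ is at most $2dq^2M^{-1}\sup_A|P|$.

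Let $\overline P$ and $\underline P$ be the cellwise supremum and infimum of $|P|$. The two bounds imply $\|\overline P-\underline P\|\le\|P\|/L$. If no cell is empty at age $x$, then $\int P^2d\mu_x$ lies between $\|\underline P\|^2$ and $\|\overline P\|^2$. Hence

$$\int P^2d\mu_x=(1+O(1/L))\|P\|^2,\qquad\|T_xf-\Pi f(x,\cdot)\|\le CL^{-1}\|f(x,\cdot)\|, \tag{21}$$

where $\Pi$ is the projection onto $\mathcal V$ in $L_2(dz)$. The second relation follows from the first by inverting the Gram operator.

*Step 2: the decomposition.* Let $h^*(x,\cdot)$ be the projection of $h(x|\cdot)$ onto $\mathcal V$ in $L_2(\mu_x)$. Set it to zero whenever $T_x$ or $\hat\theta$ is set to zero. By (21), $\|h^*\|\le2B$.

In the filtration generated by all covariates and the past failures, $I(X_l\le x)$ has intensity $I(X_l\ge x)h(x|Z_l)$ (Andersen et al. 1993). The cells are determined at age $a$, so (9) is an integral of bounded predictable processes. Its compensator is

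$$\int_a^{a+1}\!\!\int(T_xf)\,h\,d\mu_x\,dx=\langle f,h^*\rangle.$$

The remainder $\xi(f)$ is the terminal value of a martingale. Because $h\le B$, its predictable variation is at most

$$B\int_a^{a+1}\sum_S\frac{|S|}{Y_S(x)}\int_S\big(\overline{T_xf}\big)^2dz\,dx. \tag{22}$$

Here ages with an empty cell contribute zero. In particular, (22) never exceeds $C\|f\|^2$.

*Step 3: the numbers at risk.* Put $m_S:=n'g\Pr(Z\in S)$. Let $\Omega$ be the event that every dyadic cube $S$ of volume at least $1/n$ satisfies both of the following:

- if $m_S\ge L^2$, then $Y_S(a)\ge(1-L^{-1/3})m_S$;
- if $Y_S(a)\ge L^2$, then $Y_S(x)\ge Y_S(a)(e^{-B(x-a)}-L^{-1/3})$ for all $x\in[a,a+1]$.

For the first statement use Chernoff's inequality and $E_hY_S(a)\ge m_S$. For the second, condition on the history up to age $a$. The residual lifetimes are then independent and stochastically larger than an exponential variable with rate $B$. Couple them with such variables and apply the Dvoretzky–Kiefer–Wolfowitz inequality. There are at most $2n$ cubes, so $\Pr(\Omega^c)\le Cn\exp(-cL^{4/3})\le n^{-3}$.

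Let $\delta_0$ be the smallest dyadic side with $n'g\delta_0^d\min p\ge2L^2$. Then $\delta_0^d\le CL^3/(ng)$, and $M\delta_0\to0$ by (6). On $\Omega$ the cells exist and $\delta\le\delta_0$. Every cell also satisfies $Y_S(a)\ge(1-L^{-1/3})m_S$, which is automatic when $m_S<L^2$. Therefore, on $\Omega$,

$$\mu_x\le2e^B\mu_a,\qquad\frac{B|S|}{Y_S(x)}\le\frac{1+o(1)}{n'}\sigma^2(x,z)\quad\text{for }z\in S. \tag{23}$$

*Step 4: the variance.* Insert (23) into (22). By Step 1 and $\sigma^2\asymp1/g$, replacing $\overline{T_xf}$ by $|\Pi f|$ changes the result by $o(1)\int f^2\sigma^2/n'$. The projection $\Pi$ is a contraction on each block, and $\sigma^2(x,\cdot)$ is constant on each block up to a factor $1+o(1)$. The contribution of $\Omega^c$ is at most $Cn^{-3}\|f\|^2$. This proves the first bound in (20).

*Step 5: the selection bias.* Let $\Pi_\beta$ be the blockwise $L_2(dz)$-projection onto polynomials of degree less than $\beta$. It is bounded in the supremum norm, and its range lies in $\mathcal V$ for large $n$. We use the Sobolev–Poincaré inequality on a block $A$ (see Adams and Fournier 2003):

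$$\Big(\frac1{|A|}\int_A|u-\Pi_\beta u|^{2/\vartheta}\Big)^{\vartheta}\le C(M\delta)^{2\beta}\frac1{|A|}\int_A|\nabla_z^\beta u|^2. \tag{24}$$

It holds for each fixed $\vartheta\in(0,1]$ with $\vartheta\ge1-2\beta/d$.

Put $\Psi(z):=\int_a^{a+1}(h-\Pi_\beta h)^2dx$. Then $\Psi\le C$, and (24) with exponent one gives $\int\Psi\,dz\le C(M\delta)^{2\beta}$. The function $h^*-\Pi_\beta h$ is the $L_2(\mu_x)$-projection of $h-\Pi_\beta h$. Thus (21) and (23) imply that, on $\Omega$,

$$\|h^*-h\|^2\le C\int\Psi\,dz+C\int\Psi\,d\mu_a. \tag{25}$$

Now fix a *nonrandom* dyadic side $\delta\le\delta_0$, and let $\mu_a$ give mass zero to empty cells. Given their number, the survivors in a cell have covariate density proportional to $pG(a|\cdot)$. Hence

$$E_h\int\Psi\,d\mu_a\le\int\Psi W\,dz,\qquad W(z):=\frac{|S|\,p(z)G(a|z)}{\int_Sp\,G(a|\cdot)}\quad\text{for }z\in S.$$

We always have $W\le C/g$, and $\int_AW=|A|$ for each block $A$.

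Write $H_a:=H(a|\cdot)$ and $O_A:=\{z\in A:|H_a-\Pi_\beta H_a|>1\}$. Since $0\le H_a\le Ba\le L$, the polynomial $\Pi_\beta H_a$ oscillates by at most $CL/M\le1$ on a cell. Suppose that $|O_A|\le\delta^d/2$. Then at least half of every cell of $A$ lies outside $O_A$, and on that part $H_a$ oscillates by at most three. It follows that $W\le C$ on $A\setminus O_A$. If instead $|O_A|>\delta^d/2$, then $M^d|O_A|>|A|/2$. In both cases,

$$\int_A\Psi W\le C\int_A\Psi+C\min\big(|A|,M^d|O_A|/g\big).$$

Use $\min(1,y)\le y^\vartheta$, and then Chebyshev's inequality together with (24). The minimum is at most

$$M^dg^{-\vartheta}|A|\big(|O_A|/|A|\big)^\vartheta\le CM^dg^{-\vartheta}(M\delta)^{2\beta}\int_A|\nabla_z^\beta H_a|^2.$$

By (5) and Minkowski's inequality, $\int|\nabla_z^\beta H_a|^2dz\le a^2Q\le CL^2$. Summing over the blocks, we find that for a fixed $\delta$ the right side of (25) has expectation at most $L^C\delta^{2\beta}g^{-\vartheta}$.

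To cover the data-driven side, sum this bound over all dyadic $\delta\le\delta_0$. The sum is geometric, and $\delta_0^{2\beta}\le C(L^3/(ng))^\gamma$. Finally, $\Omega^c$ contributes at most $9B^2n^{-3}$. □

**Proof of Theorem 4** Put $\Delta_n:=(ng)^{-\gamma}g^{-\vartheta}+(ng)^{-1}$.

*Step 1: a good candidate.* Fix $t$. Let $\tilde h_o$ be the candidate with this $t$, the true $\alpha$ and $\beta$, and $\lambda=\lambda_n(1+o(1))$. Let $\mathcal Mu$ denote (10) with $\hat\theta_1(\cdot)$ replaced by $\langle\cdot,u\rangle$. The operator $\mathcal M$ has norm at most two. By Lemma 2,

$$\tilde h_o-h=(\mathcal Mh-h)+\mathcal N+\mathcal M(h_1^*-h),$$

where $\mathcal N$ is (10) with $\hat\theta_1$ replaced by $\xi_1$. Here subscripts refer to the subsample. The first term is nonrandom, the second has mean zero, and the third has mean squared norm at most $L^C\Delta_n$.

*Step 2: the interior.* By (20), the variance on $\mathcal I_t$ is at most $(1+o(1))n^{-1}\sum_\nu\omega_\nu^2\int\varphi_\nu^2\sigma^2$. By the Riemann–Lebesgue lemma, $D^{-1}\int\varphi_\nu^2\sigma^2\to1$ as $\min_j\nu_j\to\infty$. For any fixed bound, only $o(N)$ indices with $\omega_\nu\ne0$ have a coordinate below that bound. So (13) bounds the variance by

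$$\frac{DN}{n}\frac{2s^2}{(s+1)(2s+1)}(1+o(1)).$$

The squared bias on $\mathcal I_t$ is at most

$$\lambda^{-1}\sum_{w_\nu>\lambda^{1/2}}w_\nu\langle\chi_th,\varphi_\nu\rangle^2.$$

Integration by parts shows that this sum is the squared norm of the projection of $\nabla^{\alpha,\beta}(\chi_th)$ onto the span of the orthonormal vector functions $w_\nu^{-1/2}\nabla^{\alpha,\beta}\varphi_\nu$ with $w_\nu>\lambda^{1/2}$.

By Leibniz's formula, $\nabla^{\alpha,\beta}(\chi_th)$ is the sum of $\chi_t\nabla^{\alpha,\beta}h$, whose squared norm is at most $Q$, and terms of lower order. After translation by $a$, the lower-order terms range over a fixed precompact subset of $L_2$. This follows from Rellich's theorem and the interpolation inequalities $\|\nabla_z^ju\|\le\epsilon\|\nabla_z^\beta u\|+C_\epsilon\|u\|$ for $j<\beta$, with their analogues in $x$. The projections tend to zero strongly, and hence uniformly on that subset. Thus the squared bias is at most $(Q+o(1))/\lambda$.

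By (14), the variance and the squared bias on $\mathcal I_t$ add up to at most $R_n^*(1+o(1))$.

*Step 3: the boundary layer.* Applying Poincaré's inequality in $x$ and in $z$ on each box bounds the squared bias by $CQ/(t\lambda)$. There are at most $C2^{-t}(t\lambda)^{1/(2s)}$ functions $\psi_i$, and each coefficient has variance at most $C/(ng)$. The layer therefore contributes at most $\epsilon_tR_n^*$, where $\epsilon_t:=C(t^{-1}+2^{-t}t^{1/(2s)})\to0$ as $t\to\infty$. Altogether,

$$(E_h\|\tilde h_o-h\|^2)^{1/2}\le[(1+\epsilon_t+o(1))R_n^*]^{1/2}+(L^C\Delta_n)^{1/2}. \tag{26}$$

*Step 4: selection.* Put

$$\Xi:=\|h_2^*-h\|+\max_{\tilde h\ne\tilde h_o}\frac{|\xi_2(\tilde h-\tilde h_o)|}{\|\tilde h-\tilde h_o\|}.$$

There are $O(L^5)$ candidates, and they are independent of the second subsample. Hence (20) gives $E_h\Xi^2\le L^C\Delta_n$. By the definition of $\hat h$,

$$\|\hat h-h\|^2-\|\tilde h_o-h\|^2\le2\Xi\|\hat h-\tilde h_o\|\le2\Xi\big(\|\hat h-h\|+\|\tilde h_o-h\|\big).$$

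So $\|\hat h-h\|\le\|\tilde h_o-h\|+2\Xi$. Combine this with (26), use $(y_1+y_2)^2\le(1+1/L)y_1^2+(1+L)y_2^2$, and note that $t$ is arbitrary. We obtain

$$\sup_{h\in\mathcal S}E_h\|\hat h-h\|^2\le R_n^*(1+o(1))+L^C\Delta_n.$$

By (6), $L^C/(ng)=o(R_n^*)$. If $\gamma<1$, take $\vartheta=1-\gamma$, so that $(ng)^{-\gamma}g^{-\vartheta}=F_n$. If $\gamma\ge1$, take $0<\vartheta<\epsilon_0(1-r)$, so that $L^C\Delta_n=o(R_n^*)$. □

**Proof of Theorem 5** Put $m:=\lfloor(1-1/L)ng\rfloor$. Suppose that we have $m$ independent subjects who are alive at age $a$ and whose covariates have density $p$. Their residual lifetimes have hazard rate $h(a+\cdot\,|\,\cdot)\in\mathcal S$. Apply Theorem 4 to them, with sample size $m$ and the age interval $[0,1]$. Its frailty term $m^{-\gamma}$ is negligible because $\gamma>r$, so the risk is at most $R_n^*(1+o(1))$.

If such a sample cannot be completed, we estimate $h$ by zero, with loss at most $B^2$. It suffices to show that this happens with probability at most $L^2/(ng)=o(R_n^*)$.

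The dealer keeps each subject with $X_l\ge a$ independently with probability $g/G(a|Z_l)$. The number kept is binomial with parameters $n$ and $g$. Given this number, the subjects kept are independent and have covariate density $p$. Chebyshev's inequality gives the required bound for the probability that fewer than $m$ are kept. Averaging the estimate over the randomization does not increase its risk. Together with Theorem 1, this proves the first assertion.

In the test with replacement, draw $m$ covariate values from $p$, and at each of them test units until one reaches age $a$. Stop if the $n$ units run out. Without this stopping rule, the numbers of units used are, given the covariates, independent geometric variables with means at most $1/g$ and variances at most $1/g^2$. Their sum exceeds $n$ with probability at most $mg^{-2}(n/L)^{-2}\le L^2/(ng)$. □

**Proof of Corollary 1** Here $g\asymp n^{-\kappa}$, $R_n^*\asymp n^{-(1-\kappa)r}$ and $F_n\asymp n^{\kappa-\gamma}$. The inequality $\kappa-\gamma<-(1-\kappa)r$ is equivalent to $\kappa<\kappa^*$. All assertions now follow from Theorems 1–4. □

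**Proof of Theorem 6** Let $\Gamma$ be a large constant and put $\rho:=b_z(\Gamma g)^{1/d}=o(b_z)$. Let $\phi$ be a smooth function with values in $[0,1]$ that equals one on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Take $J$ disjoint cubes of side $b_z$ in $[0,1]^d$, with centers $z_1,\dots,z_J$. Define

$$h(x|z):=B\Big[1-\sum_{j=1}^J\phi\big((z-z_j)/\rho\big)\Big],\qquad x<a.$$

On $[a,a+1)$ use the same formula with $2\rho$ in place of $\rho$, and afterwards put $h:=B$. Each integral in (5) is at most $CJ\rho^{d-2\beta}$. So $h\in\mathcal S$ for $J:=\lfloor c\min(b_z^{-d},\rho^{2\beta-d})\rfloor$, and this $J$ tends to infinity.

Let $x\in[a+b_x,a+1-b_x]$, and let $z$ lie in the cube of side $b_z/2$ centered at some $z_j$. On $\mathcal I$ the hazard rate is positive only where $G(a|\cdot)=g$. Hence the numerator of (12) has mean at most $Cngb_xb_z^d$.

The denominator is at least $cb_x$ times the number of covariates in $z_j+[-\rho,\rho]^d$, because these subjects all survive to age $a+1$. That number is binomial with mean at least $c\Gamma ngb_z^d\ge c\Gamma$. The constants in these bounds do not depend on $\Gamma$. If $\Gamma$ is large, the Markov and Chebyshev inequalities show that $\bar h(x|z)\le B/2$ with probability at least $1/2$.

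On the other hand, $h(x|z)=B$ for all but a vanishing fraction of these points $z$. The MISE is therefore at least $cJb_z^d\ge c\min(1,b_z^{2\beta}g^{\gamma-1})$. □
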